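\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\La}{\Lambda}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sG}{\mathsf G}
\newcommand{\sI}{\mathsf I}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sO}{\mathsf O}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\sZ}{\mathsf Z}
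\DeclareMathOperator{\sign}{sign}

\title{Universality of stochastic gradient descent\\ with random initialization\\ in the training of ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe and Sandon showed that stochastic gradient descent (SGD) on a neural network of polynomial size can emulate every efficient learning algorithm. Their construction writes the algorithm into the initial parameters and uses a purpose-built activation. We show that neither is needed. For every learning algorithm given as a Boolean circuit we construct a feedforward ReLU architecture of polynomial size without weight sharing. Its parameters are initialized as independent centered Gaussians, with variance one for the biases and a common inverse-polynomial variance for the weights. With high probability, online SGD with the square loss and a constant step size then reproduces the predictions of the algorithm exactly, at the cost of four extra examples. The algorithm sees the data up to a change of signs, which is unavoidable for a symmetric initialization. In particular, SGD from a Gaussian initialization can learn every parity of $d$ bits with probability $1-\delta$ in $d+\log_2(1/\delta)+O(1)$ steps. The proof rests on the invariance of inactive neurons, which Do, Jentzen, and Riekert used to show that training can fail.
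\end{abstract}

\tableofcontents

\section{Introduction}

Which learning problems can be solved in polynomial time by training an artificial neural network (ANN) with stochastic gradient descent (SGD)? If the initial parameters may be chosen by hand, the answer is every problem that some polynomial-time algorithm can solve from examples. This is the universality theorem of Abbe and Sandon \cite{AS}, refined in \cite{AKMSS}. In its proof the network already contains the algorithm before the first gradient step.

Networks are normally started from independent centered random parameters, and these contain no algorithm. This raises the question whether universality survives a random initialization. To the best of our knowledge the question has been open for feedforward networks without weight sharing, even for the usual test case of parities under the uniform distribution (see Subsection~\ref{sub:lit}). We answer it in two steps.

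\begin{enumerate}[label=(\roman*)]
\item Theorem~\ref{thm:emulation} shows that the algorithm can be moved from the initialization into the architecture. Started from independent centered Gaussian parameters, plain SGD on a suitable network with the rectified linear unit (ReLU) activation builds the algorithm in four steps and then runs it.
\item Theorem~\ref{thm:pac} deduces that such networks learn every class whose closure under sign changes is efficiently learnable. It also shows that passing to this closure cannot be avoided.
\end{enumerate}

The starting point is the mechanism behind the non-convergence theorems of Do, Jentzen, and Riekert \cite[Section~2]{DJR}. Neurons on the flat part of the activation pass no gradient to the parameters behind them. These parameters therefore do not move, and by induction the neurons stay inactive. Moreover, inactivity follows from crude conditions on signs and sizes, such as a negative bias together with small weights. In \cite{DJR} this traps the training at a constant function. Here it removes the effect of the random signs, disposes of auxiliary neurons once they have done their work, and protects a program and its memory from later gradient steps.

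\subsection{Artificial neural networks (ANNs) and learners}

As in \cite{AS,AKMSS}, architectures are directed acyclic graphs. We write $\odot$ for the coordinatewise product.

\begin{definition}\label{def:ann}
An \emph{architecture} with $d$ inputs is a finite directed acyclic graph with input vertices $1,\dots,d$, one output vertex, and further vertices called \emph{neurons}. Inputs have no incoming edges. The output has no outgoing edges, and its predecessors are neurons. A parameter vector $\theta$ consists of a bias $b_v$ for each neuron $v$, a weight $w_{uv}$ for each edge $u\to v$ into a neuron, and a weight $c_v$ for each edge from $v$ to the output. For $x\in\{\pm1\}^d$ put $h_i=x_i$ for the inputs and
\[
 z_v=b_v+\sum_{u\to v}w_{uv}h_u,\qquad h_v=\max\{z_v,0\},\qquad
 \cN_\theta(x)=\sum_{v\to\mathrm{out}}c_vh_v .
\]
\emph{SGD} with step size $\gamma$, examples $(X_t,Y_t)\in\{\pm1\}^d\times\{\pm1\}$, and errors $\zeta_t$ is the recursion
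\begin{equation}\label{eq:sgd}
 \theta_t=\theta_{t-1}-\gamma\,\nabla_\theta\,\tfrac12\bigl(\cN_\theta(X_t)-Y_t\bigr)^2\Big|_{\theta=\theta_{t-1}}+\zeta_t ,\qquad t\in\N .
\end{equation}
The gradient is computed by backpropagation, with derivative $0$ for the ReLU at $0$. \emph{Plain} SGD is the case $\zeta_t=0$. The \emph{Gaussian initialization with scale $\sigma$} draws all parameters independently, the biases from $N(0,1)$ and the weights from $N(0,\sigma^2)$.
\end{definition}

A \emph{learner} with $T\ge1$ examples and $r\ge0$ random bits is a Boolean circuit
\[
 \cA\colon\bigl(\{\pm1\}^d\times\{\pm1\}\bigr)^T\times\{\pm1\}^r\times\{\pm1\}^d\to\{\pm1\}
\]
that maps a sample, random bits, and a test point to a predicted label. Its gates have fan-in at most two, $+1$ stands for true, and its \emph{size} is the number of its input bits and gates. A polynomial-time learning algorithm whose hypotheses can be evaluated in polynomial time yields learners of polynomial size.

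\subsection{Emulation of arbitrary learners with high probability}

\begin{theorem}\label{thm:emulation}
There are absolute constants $c_0,\kappa\in\N$ with the following property. Let $\cA$ be a learner of size $s$ with $T$ examples and $r$ random bits, let $\delta\in(0,1)$, and put $\La=\lceil c_0s/\delta\rceil^\kappa$. Then there is an architecture with at most $\La^{18}$ vertices, including $r$ designated neurons, for which the following holds.

Let $\theta_0$ be a Gaussian initialization with any scale $\sigma\in(0,\La^{-100}]$, and let $\rho\in\{\pm1\}^r$ consist of the signs of the initial biases of the designated neurons. With probability at least $1-\delta$, SGD with the constant step size $\gamma=\La^{-11}$ satisfies
\begin{equation}\label{eq:emulation}
 \sign\cN_{\theta_{T+4}}(x)
 =Y_1\cdot\cA\Bigl(\bigl(X_t\odot X_4,\;Y_tY_1\bigr)_{t=5}^{T+4},\;\rho,\;x\odot X_4\Bigr)
\end{equation}
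simultaneously for all sequences of examples, all errors with $\|\zeta_t\|_\infty\le\La^{-100}$, and all $x\in\{\pm1\}^d$. The architecture can be computed from $\cA$ in time polynomial in $\La$.
\end{theorem}

The vector $\rho$ is uniformly distributed, so it supplies the learner with its random bits. The step size and the two variances depend on the learner only through its size, and all parameters are trained. The errors $\zeta_t$ allow each parameter to be rounded to $O(\log\La)$ binary places after each step. The result therefore does not rely on high precision.

The mechanism is as follows. A ReLU neuron with a positive bias and strongly negative incoming weights is a NOR gate. A gradient step that lowers a neuron slightly lowers its bias and each incoming weight slightly. If the neuron has many predecessors, the bias is still positive afterwards, while the combined effect of the weights is large. One step can thus turn a whole graph into a NOR circuit. We arrange for this to happen in step four. During steps two to four the output is so large that the labels of these steps do not matter. The auxiliary neurons that deliver the required gradients are made inactive by the same steps and never recover. Each later step stores one example.

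Like the theorem of Abbe and Sandon, this is an existence result. The architecture is designed for the learner, the polynomial has a large degree, and the batch size is one. The weights must be small compared with the biases, and the output has no bias. We claim nothing about fully connected architectures.

\subsection{Efficient learning from a random initialization}

Let $\cC=(\cC_d)_{d\in\N}$, where $\cC_d$ is a set of functions $\{\pm1\}^d\to\{\pm1\}$. Its \emph{sign closure} $\cC^\pm$ consists of the functions $x\mapsto\tau g(x\odot a)$ with $g\in\cC_d$, $a\in\{\pm1\}^d$, and $\tau\in\{\pm1\}$.

A method \emph{$(\varepsilon,\delta)$-learns} $\cC_d$ if the following holds for each $g\in\cC_d$ and each distribution $\mu$ on $\{\pm1\}^d$. Given independent examples $(X_t,g(X_t))$ with $X_t\sim\mu$, it returns with probability at least $1-\delta$ a function $f$ with $\mu(fg\le0)\le\varepsilon$. We call $\cC$ \emph{efficiently learnable} if this is achieved by learners of size polynomial in $d$, $1/\varepsilon$, and $1/\delta$ (cf.\ \cite{Valiant}).

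\begin{theorem}\label{thm:pac}
Consider plain SGD from a Gaussian initialization that is independent of the examples.
\begin{enumerate}[label=(\roman*)]
\item If $\cC^\pm$ is efficiently learnable, then for all $d\in\N$ and $\varepsilon,\delta\in(0,1)$ SGD $(\varepsilon,\delta)$-learns $\cC_d$ on some architecture. The number of vertices, the number of steps, $1/\gamma$, and $1/\sigma$ are polynomial in $d$, $1/\varepsilon$, and $1/\delta$.
\item If SGD $(\varepsilon,\delta)$-learns $\cC_d$ on some architecture, then it $(\varepsilon,\delta)$-learns $\cC_d^\pm$ with the same architecture, scale, step size, and number of steps.
\item For all $d\in\N$ and $\delta\in(0,1)$ there are an architecture, $\gamma$, and $\sigma$, with the number of vertices, $1/\gamma$, and $1/\sigma$ polynomial in $d/\delta$, such that the following holds for every $J\subseteq\{1,\dots,d\}$. After $d+5+\lceil\log_2(2/\delta)\rceil$ steps on independent uniform examples labeled by $g(x)=\prod_{i\in J}x_i$, the sign of the network equals $g$ on all of $\{\pm1\}^d$ with probability at least $1-\delta$.
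\end{enumerate}
\end{theorem}

Thus, once the architecture may be chosen freely, the sign symmetry is the only price of a random initialization. For classes such as halfspaces, decision lists, and polynomials of bounded degree over $\mathbb F_2$ there is no price, since they equal their sign closures.

\subsection{Literature review}\label{sub:lit}

The closest works are those of Abbe and Sandon \cite{AS} and of Abbe, Kamath, Malach, Sandon, and Srebro \cite{AKMSS}. The latter also treats mini-batches and relates the power of SGD to the precision of the gradients. Both divide the network into a memory, which is written by gradient steps, and a circuit, which receives no gradient because it operates on flat parts of the activation. We take this layout from them. In both works the circuit is present in the initial weights, and the activation is designed for the purpose. What is new here is that SGD itself creates the circuit and the memory, from a Gaussian initialization and with the ReLU.

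Goel, Kakade, Kalai, and Zhang \cite{GKKZ} obtain a universality result with random initialization for algorithms of constant description length. They use recurrent and convolutional weight sharing to make the number of program parameters constant, so that random restarts find the right program. Theorem~\ref{thm:emulation} uses no weight sharing and no restarts, and it applies to arbitrary circuits. For standard architectures, positive results on parities under the uniform distribution concern parities of small degree \cite{Barak} or of almost full degree \cite{ACHK}.

On the negative side, parities cannot be learned efficiently from statistical queries \cite{Kearns}. Lower bounds for gradient methods are proved in \cite{SSS,AS,ACHM,ACHK}. They require restrictions such as averaged gradients or sufficiently strong noise, and they do not apply to \eqref{eq:sgd} in our regime. That a symmetric initialization makes training equivariant goes back to Ng \cite{Ng}. Abbe and Boix-Adser\`a \cite{AB} derive limitations from equivariance, including equivariance under sign changes. Item~(ii) of Theorem~\ref{thm:pac} is this known observation. We include it to explain the hypothesis of item~(i).

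Inactive neurons as an obstacle to training are studied in \cite{Lu,CJR,RR,DJR}. Section~\ref{sec:inactive} adapts the arguments of \cite[Subsections~2.2 and~2.4]{DJR} to general graphs. ReLU units that record one example and then become inactive appear, with hand-made initial weights, in the privacy attacks of Feng and Tram\`er \cite{FT}. The growing oscillation of the output in our first steps is the large-step instability discussed in \cite{Catapult}.

\subsection{Structure of this article}

Section~\ref{sec:inactive} rewrites SGD in normalized coordinates and proves two facts about inactive neurons. Section~\ref{sec:assembly} defines the architecture and follows the first four steps. Section~\ref{sec:emulation} analyzes the remaining steps and proves Theorems~\ref{thm:emulation} and~\ref{thm:pac}.

\section{Inactive neurons in general architectures}\label{sec:inactive}

The main result of this section is Proposition~\ref{prop:delete}. It allows us to delete all neurons whose initial bias is negative. After a normalization, every remaining neuron starts with bias exactly $1$.

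\subsection{Mathematical framework for the training}

\begin{setting}\label{set:normalized}
Fix an architecture and an initial vector $\theta_0$ whose biases are nonzero. For a neuron $v$ let $\beta_v$ be the absolute value of its initial bias, and for an input let $\beta_i=1$. Call $m_v=\beta_v^2$ the \emph{mass} of $v$. Masses do not change during training. At any time put
\[
 \alpha_v=\frac{b_v}{\beta_v},\qquad \omega_{uv}=\frac{w_{uv}}{\beta_u\beta_v},\qquad \chi_v=\frac{c_v}{\beta_v},\qquad
 p_v=\frac{z_v}{\beta_v},\qquad q_v=\frac{h_v}{\beta_v},\qquad f=\cN_\theta(x).
\]
If $v$ is not joined to the output, put $\chi_v=0$. A neuron is \emph{inactive} at $x$ if $p_v\le0$.
\end{setting}

In these coordinates the forward pass reads
\begin{equation}\label{eq:forward}
 p_v=\alpha_v+\sum_{u\to v}m_u\omega_{uv}q_u,\qquad q_v=\max\{p_v,0\},\qquad f=\sum_{v\to\mathrm{out}}m_v\chi_vq_v .
\end{equation}
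Consider one step on an example $(X,Y)$. Define the \emph{push} $\pi_v$ of a neuron as $-\gamma/\beta_v$ times the derivative of the loss with respect to $b_v$. Backpropagation gives
\begin{equation}\label{eq:backward}
 e=\gamma(Y-f),\qquad
 \pi_v=\mathbf 1_{\{p_v>0\}}\Bigl(e\chi_v+\sum_{u\colon v\to u}m_u\omega_{vu}\pi_u\Bigr),
\end{equation}
where the sum runs over neurons. Apart from the error $\zeta_t$, the step is
\begin{equation}\label{eq:update}
 \alpha_v\leftarrow\alpha_v+\pi_v,\qquad
 \omega_{uv}\leftarrow\omega_{uv}+q_u\pi_v,\qquad
 \chi_v\leftarrow\chi_v+q_ve\quad(v\to\mathrm{out}).
\end{equation}
All right-hand sides are evaluated before the step.

\subsection{Invariance of inactive neurons}

\begin{lemma}\label{lem:cut}
Assume Setting~\ref{set:normalized}. Suppose that every directed path from a neuron $v$ to the output contains a neuron, possibly $v$ itself, that is inactive at the current example. Then $\pi_v=0$.
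\end{lemma}

\begin{proof}
We use induction in reverse topological order. If $v$ is inactive, the claim is part of \eqref{eq:backward}. Otherwise $v$ is not joined to the output, and each successor of $v$ satisfies the hypothesis. All terms in \eqref{eq:backward} then vanish.
\end{proof}

The \emph{reduced network} is obtained by deleting the neurons with negative initial bias together with their edges. We train it on the same examples, with the same initial values and errors in the remaining coordinates.

\begin{prop}\label{prop:delete}
Assume Setting~\ref{set:normalized}, and let $n\in\N$ and $\eta\in(0,\frac18]$. Suppose that initially $|\omega_{uv}|\le\eta$ on all edges into neurons, and that the absolute values of the errors in steps $1,\dots,n$ add up to at most $\eta$ for each normalized parameter. Suppose that the reduced network satisfies
\[
 \sum_u m_u|q_u|\le\frac1{8\eta}
\]
at all times $0,\dots,n$ and all $x$, where $u$ runs over its inputs and neurons. Then the full and the reduced network compute the same function at all times $0,\dots,n$.
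\end{prop}

\begin{proof}
We show by induction on time that the common parameters of the two networks agree, and that the biases and incoming weights of deleted neurons have been changed only by errors. This holds at time $0$. Suppose it holds at time $t\le n$, fix $x$, and go through the neurons in topological order. Suppose that all earlier deleted neurons are inactive and all other earlier neurons have the same values in both networks. If the next neuron is not deleted, it also has the same value in both. If it is deleted, then
\[
 p_v\le-1+\eta+2\eta\cdot\frac1{8\eta}<0 .
\]
Hence all deleted neurons are inactive and the outputs agree. In the next step the deleted neurons have $q_v=\pi_v=0$. By \eqref{eq:backward} and \eqref{eq:update} they receive no gradient and do not affect the update of any other parameter.
\end{proof}

\section{Assembly of a circuit through gradient steps}\label{sec:assembly}

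This section constructs the architecture. Its main result, Proposition~\ref{prop:assembly}, determines the signs and sizes of the parameters after four steps. From now on we fix a learner $\cA$ of size $s$ and a number $\delta\in(0,1)$, and we put
\[
 S=\lceil c_0s/\delta\rceil,\qquad \La=S^\kappa,\qquad \gamma=\La^{-11}.
\]

\subsection{The control circuit}

A \emph{cell} is a pair $(k,i)$ with $1\le k\le T$ and $0\le i\le d$. The control circuit has the following Boolean inputs, which we call \emph{ports}:
\[
 \sI_1,\dots,\sI_d,\qquad \sR_1,\dots,\sR_r,\qquad \sM^+_{k,i},\ \sM^-_{k,i}\quad\text{for each cell }(k,i).
\]
They will carry the current point, the random bits, and the memory. Put
\[
 U_{k,i}=\sM^+_{k,i}\vee\sM^-_{k,i},\qquad
 V_1=\neg U_{1,0},\qquad V_k=U_{k-1,0}\wedge\neg U_{k,0}\quad(k\ge2).
\]
Thus $U_{k,i}$ says that cell $(k,i)$ has been written, and $V_k$ says that row $k$ is the next to be written. The outputs of the circuit are the \emph{write gates}
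\begin{equation}\label{eq:write}
 \sG_{k,0}=V_k,\qquad \sG_{k,i}=V_k\wedge\sI_i\quad(1\le i\le d)
\end{equation}
and the \emph{prediction gate}
\begin{equation}\label{eq:pred}
 \sO=U_{T,0}\wedge\cA\Bigl(\bigl((U_{k,i})_{i=1}^d,\;\sM^+_{k,0}\bigr)_{k=1}^T,\;(\sR_j)_{j=1}^r,\;(\sI_i)_{i=1}^d\Bigr).
\end{equation}
We realize these functions by $O(s)$ NOR gates with one or two inputs. Appending two negations to each output ensures that the gates $\sG_{k,i}$ and $\sO$ have no wire coming from a port and no wire leading to another gate. From now on, \emph{gate} means a gate of this NOR circuit.

\subsection{The architecture}

The neurons are grouped into \emph{bundles}. There is one bundle for each port and each gate, one bundle $\sN_{k,i}$ for each cell, and six further bundles $\sA,\sB,\sC,\sP,\sQ,\sZ$. Their sizes are as follows.
\[
\begin{array}{c|c|c|c|c|c|c}
\text{bundle}&\sR_j&\sI_i,\ \sM^\pm_{k,i},\ \sN_{k,i},\ \sQ,\ \sZ&\text{each gate}&\sB&\sC,\ \sP&\sA\\ \hline
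\text{neurons}&1&S&\La^2&\La^3&\La^8&\La^{17}
\end{array}
\]
An arrow between two bundles stands for all edges from the first to the second. The edges are:
\begin{enumerate}[label=(E\arabic*)]
\item one arrow for each wire of the control circuit, and edges from input $i$ to all neurons of $\sI_i$;
\item for each cell, $\sM^+_{k,i}\to\sG_{k,i}$, $\ \sM^-_{k,i}\to\sN_{k,i}\to\sG_{k,i}$, $\ \sG_{k,i}\to\sZ$, and $\sQ\to\sM^\pm_{k,i}$;
\item arrows to $\sB$ from every gate, every $\sN_{k,i}$, and $\sQ$;
\item arrows to $\sC$ from every $\sI_i$, every $\sR_j$, and $\sQ$;
\item $\sP\to\sQ$, $\ \sP\to\sA$, $\ \sB\to\sA$, and $\sA\to\sZ$;
\item edges to the output from all neurons of $\sA,\sB,\sC,\sO,\sZ$, which we call the \emph{direct} bundles.
\end{enumerate}
The graph is acyclic. A topological order is given by the inputs, $\sP$, $\sQ$, the ports, the $\sN_{k,i}$, the gates in circuit order, $\sB$, $\sC$, $\sA$, $\sZ$, and the output. For large $c_0$ there are at most $S$ bundles, and $d\le S$ and $T+4\le S$. For $\kappa\ge2$ there are then at most $\La^{18}$ vertices. We drop indices when a statement concerns all bundles of one type.

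The auxiliary bundles have the following roles. In step four, $\sB$ passes a negative push to the gates, and $\sC$ passes a large positive push to $\sI$, $\sR$, and $\sQ$. In step three, $\sA$ prepares this by reversing the push on $\sB$. It also keeps $\sZ$ inactive for that one step, so that $\sZ$ and $\sO$ end up with output weights of opposite signs. Afterwards the constant signals $\sP$ and $\sQ$ keep $\sA,\sB,\sC$ inactive, and $\sZ$ carries the gradient to the memory.

\subsection{Good initializations and orders of magnitude}

We call $\theta_0$ \emph{good} if
\begin{enumerate}[label=(\alph*)]
\item all weights have absolute value at most $\La^{-99}$, and all biases satisfy $\La^{-19}\le|b_v|\le\La$;
\item each bundle with $K\ge S$ neurons satisfies $K/4\le\sum_v(\max\{b_v,0\})^2\le K$;
\item the bias of each $\sR_j$ satisfies $S^{-2}\le|b_v|\le S$.
\end{enumerate}

\begin{lemma}\label{lem:good}
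If $c_0$ is large enough and $\kappa\ge2$, then a Gaussian initialization with scale $\sigma\le\La^{-100}$ is good with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
There are at most $\La^{36}$ parameters, so the upper bounds in (a) fail with probability at most $2\La^{36}e^{-\La^2/2}$. The lower bound fails with probability at most $S\La^{17}\La^{-19}\le1/S$. The summands in (b) are independent and subexponential with mean $\frac12$. By Bernstein's inequality, (b) fails with probability at most $2Se^{-c_1S}$ for an absolute constant $c_1>0$. Condition (c) fails with probability at most $2/S$. For large $c_0$ the total is at most $4/S\le\delta$.
\end{proof}

Until Subsection~\ref{sub:proofs} we fix a good $\theta_0$, arbitrary examples, and errors with $\|\zeta_t\|_\infty\le\La^{-100}$. We work in the reduced network and in the coordinates of Setting~\ref{set:normalized}. Let $\rho_j$ be the sign of the initial bias of $\sR_j$. Thus $\sR_j$ is empty if $\rho_j=-1$.

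We write $a\lesssim b$ if $|a|\le S^Cb$, and $a\approx b$ if $S^{-C}\le a/b\le S^C$. In particular, $a\approx b$ asserts that $a$ and $b$ have the same sign. Here $C$ is an absolute constant that does not depend on $\kappa$. Only boundedly many such constants occur below. We choose $\kappa$ last, so large that every factor $S^C/\La$ that occurs is smaller than $1/100$. A statement made ``on'' a bundle holds for each of its neurons. We use the following facts without further comment.
\begin{itemize}
\item If $a\approx b$ and $a'\lesssim|b|/\La$, then $a+a'\approx b$.
\item The total mass of $\sA$ is $\approx\La^{17}$, that of $\sC$ and of $\sP$ is $\approx\La^8$, that of $\sB$ is $\approx\La^3$, that of each gate is $\approx\La^2$, and that of any other nonempty bundle is $\approx1$. Summing over all bundles and inputs costs only a factor $2S$.
\item If a bundle has mass $\approx K$, if $\pi\approx a$ on it, and if $\omega\approx b$ on the edges from $v$ into it, then it contributes $\approx Kab$ to the sum in \eqref{eq:backward}. The same rule applies to \eqref{eq:forward}.
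\item Initially $\alpha_v=1$ and $|\omega_{uv}|,|\chi_v|\le\La^{-99+38}\le\La^{-40}$.
\item The errors change each normalized parameter by at most $(T+4)\La^{-100+38}\le\La^{-60}$ in total. Every estimate of a parameter below is at scale $\La^{-40}$ or larger and absorbs this amount.
\end{itemize}

\subsection{The first four steps}

\begin{definition}\label{def:operational}
A parameter vector of the reduced network is \emph{operational} if
\begin{enumerate}[label=(O\arabic*)]
\item $\alpha-1\lesssim\La^{-1}$ on all bundles other than $\sI$, $\sR$, and $\sQ$;
\item $\alpha\approx\La^3$ on $\sR$ and $\sQ$, and $\omega\approx\La^3$ on $\sP\to\sQ$;
\item $\omega\approx-\La^{-4}$ on all edges into $\sA$, and $\omega\approx-\La^{-1}$ on all edges into $\sB$, $\sC$, $\sN$, and the gates;
\item $\alpha_v+\omega_{iv}X_{4,i}\approx\La^3$ and $\alpha_v-\omega_{iv}X_{4,i}-1\lesssim\La^{-1}$ for all $i$ and all $v\in\sI_i$;
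\item $\omega\approx\La^{-7}$ on $\sG\to\sZ$, $\ \chi\approx-Y_1\La^{-2}$ on $\sZ$, and $\chi\approx Y_1\La$ on $\sO$.
\end{enumerate}
A cell $(k,i)$ is \emph{blank} if $\omega\lesssim\La^{-15}$ on $\sQ\to\sM^\pm_{k,i}$. It \emph{holds} $\upsilon\in\{\pm1\}$ if
\[
 \omega\approx\upsilon\La^{-8}\ \text{ on }\sQ\to\sM^+_{k,i}\qquad\text{and}\qquad
 \omega\approx-\upsilon\La^{-9}\ \text{ on }\sQ\to\sM^-_{k,i}.
\]
\end{definition}

\begin{prop}\label{prop:assembly}
At times $0,1,2,3$ we have $|q_v|\le2$ for all $v$ and all $x$. After step four the parameter vector is operational and all cells are blank.
\end{prop}

\begin{proof}
Call a neuron \emph{resting} if $q_v\in[\frac12,2]$ for all $x$. Suppose that $\alpha_v-1\lesssim\La^{-1}$, that all predecessors of $v$ have $|q_u|\le2$, and that
\begin{equation}\label{eq:rest}
 \sum_{u\to v}m_u|\omega_{uv}|\lesssim\La^{-1},
\end{equation}
where predecessors that are inactive at all $x$ may be omitted from the sum. Then $v$ is resting by \eqref{eq:forward}. We apply this criterion in topological order.

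\medskip\noindent\emph{Step 1.}
The sums in \eqref{eq:rest} are $\lesssim\La^{17-40}$, so all neurons are resting and $f\lesssim\La^{-23}$. Hence $e\approx Y_1\La^{-11}$. By \eqref{eq:backward},
\[
 \max_v|\pi_v|\lesssim\La^{-51}+\La^{-23}\max_v|\pi_v| ,
\]
so all pushes are $\lesssim\La^{-51}$. After the step we still have $\omega\lesssim\La^{-40}$ and $\alpha-1\lesssim\La^{-40}$ everywhere, while $\chi\approx Y_1\La^{-11}$ on the direct bundles.

\medskip\noindent\emph{Step 2.}
Again all neurons are resting. The bundle $\sA$ dominates the output, so on the direct bundles
\[
 f\approx Y_1\La^{6},\qquad e\approx-Y_1\La^{-5},\qquad e\chi\approx-\La^{-16}.
\]
As in Step 1 we get $\max_v|\pi_v|\lesssim\La^{-16}$, so the sum in \eqref{eq:backward} is $\lesssim\La^{-39}$ for every neuron. Thus $\pi\approx-\La^{-16}$ on the direct bundles and $\pi\lesssim\La^{-39}$ elsewhere. After the step $\alpha-1\lesssim\La^{-16}$ everywhere, $\chi\approx-Y_1\La^{-5}$ on the direct bundles, and
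\begin{equation}\label{eq:after2}
 \omega\approx-\La^{-16}\ \text{ on edges into direct bundles},\qquad \omega\lesssim\La^{-39}\ \text{ on all other edges}.
\end{equation}

\medskip\noindent\emph{Step 3.}
The predecessors of any neuron outside $\sZ$ have total mass $\lesssim\La^8$. By \eqref{eq:after2} all these neurons are resting. The weights into $\sZ$ are negative, and $\sA$ contributes $\approx-\La^{17-16}$ to $p$ on $\sZ$. Hence $\sZ$ is inactive. The bundle $\sA$ still dominates the output, so on the direct bundles
\[
 f\approx-Y_1\La^{12},\qquad e\approx Y_1\La,\qquad e\chi\approx-\La^{-4}.
\]
We compute the pushes in reverse topological order from \eqref{eq:backward} and \eqref{eq:after2}.
\begin{itemize}
\item On $\sZ$ we have $\pi=0$. Hence $\pi\approx-\La^{-4}$ on $\sA$ and on $\sC$.
\item On $\sB$ the contribution of $\sA$ is $\approx\La^{17}(-\La^{-16})(-\La^{-4})=\La^{-3}$. It dominates $e\chi$, so $\pi\approx+\La^{-3}$.
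\item On the gates and on $\sN$ the contribution of $\sB$ is $\lesssim\La^{3-16-3}=\La^{-16}$. Thus $\pi\approx-\La^{-4}$ on $\sO$, and $\sO$ contributes $\lesssim\La^{2-16-4}$ to its predecessors. The maximum $\pi^*$ of $|\pi|$ over the other gates and $\sN$ therefore satisfies $\pi^*\lesssim\La^{-16}+\La^{2-39}\pi^*$. Hence $\pi^*\lesssim\La^{-16}$.
\item No port is a predecessor of $\sO$. So $\pi\lesssim\La^{2-39-16}$ on $\sM^\pm$, and $\pi\lesssim\La^{8-16-4}=\La^{-12}$ on $\sI$, $\sR$, and $\sQ$.
\item On $\sP$ we have $\pi\lesssim\La^{17-16-4}=\La^{-3}$.
\end{itemize}
After the step $\alpha-1\lesssim\La^{-3}$ everywhere. We have $\chi\approx Y_1\La$ on $\sA,\sB,\sC,\sO$, whereas $\chi\approx-Y_1\La^{-5}$ on $\sZ$ as before. The other weights satisfy
\begin{equation}\label{eq:after3}
\begin{array}{c|c|c|c|c|c|c}
\text{edges into}&\sA,\ \sC,\ \sO&\sB&\sZ&\sN,\text{ gates}\ne\sO&\sI,\ \sQ&\sM^\pm\\ \hline
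\omega&\approx-\La^{-4}&\approx\La^{-3}&\approx-\La^{-16}&\lesssim\La^{-16}&\lesssim\La^{-12}&\lesssim\La^{-39}
\end{array}
\end{equation}

\medskip\noindent\emph{Step 4.}
For a neuron outside $\sQ$, $\sA$, and $\sZ$, the predecessors have total mass $\lesssim\La^2$ and the incoming weights are $\lesssim\La^{-3}$. On $\sQ$ the sum in \eqref{eq:rest} is $\lesssim\La^{8-12}$. So all neurons outside $\sA$ and $\sZ$ are resting. The weights into $\sA$ are negative and $\sP$ contributes $\approx-\La^{8-4}$, so $\sA$ is inactive. Consequently $\sZ$ is resting again. Now $\sC$ dominates the output, and
\[
 f\approx Y_1\La^9,\qquad e\approx-Y_1\La^{-2},\qquad
 e\chi\approx-\La^{-1}\ \text{ on }\sB,\sC,\sO,\qquad e\chi\approx\La^{-7}\ \text{ on }\sZ .
\]
The pushes follow from \eqref{eq:backward} and \eqref{eq:after3}.
\begin{itemize}
\item We have $\pi\approx\La^{-7}$ on $\sZ$ and $\pi=0$ on $\sA$. Hence $\pi\approx-\La^{-1}$ on $\sB$ and on $\sC$.
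\item On the gates and on $\sN$ the contribution of $\sB$ is $\approx\La^3\La^{-3}(-\La^{-1})=-\La^{-1}$. On $\sO$ the term $e\chi$ has the same sign and order. The contribution of $\sZ$ is $\lesssim\La^{-23}$. The contribution of the gates is $\lesssim\La^{2-4}$ times the maximum of $|\pi|$ over the gates, so this maximum is $\lesssim\La^{-1}$. It follows that $\pi\approx-\La^{-1}$ on all gates and on $\sN$.
\item The successors of $\sM^\pm$ lie in $\sN$ and in gates other than $\sO$. Hence $\pi\lesssim\La^{2-16-1}=\La^{-15}$ on $\sM^\pm$.
\item On $\sI$, $\sR$, and $\sQ$ the contribution of $\sC$ is $\approx\La^8(-\La^{-4})(-\La^{-1})=\La^3$. All other contributions are $\lesssim\La^{-1}$, so $\pi\approx\La^3$.
\item On $\sP$ only $\sQ$ contributes, and $\pi\lesssim\La^{-12+3}$.
\end{itemize}
We insert these values in \eqref{eq:update} and use that all neurons outside $\sA$ are resting. This gives (O1), (O2), (O3), and (O5), and it shows that all cells are blank. Finally let $v\in\sI_i$. Before the step we have $\alpha_v-1\lesssim\La^{-3}$ and $\omega_{iv}\lesssim\La^{-12}$. The step adds $\pi_v$ to $\alpha_v$ and $X_{4,i}\pi_v$ to $\omega_{iv}$. It therefore adds $2\pi_v\approx\La^3$ to $\alpha_v+\omega_{iv}X_{4,i}$ and leaves $\alpha_v-\omega_{iv}X_{4,i}$ unchanged. This gives (O4).
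\end{proof}

\section{Emulation of the learner}\label{sec:emulation}

We first show that an operational network evaluates the control circuit. The main result of this section, Proposition~\ref{prop:record}, then shows that each further step stores one example and keeps the network operational. The theorems of the introduction follow in Subsection~\ref{sub:proofs}.

\subsection{Evaluation of the control circuit}

Consider an operational parameter vector in which each cell is blank or holds a sign, and a point $x$. We assign truth values to the ports as follows:
\begin{itemize}
\item $\sI_i$ is true if and only if $x_i=X_{4,i}$;
\item $\sR_j$ is true if and only if $\rho_j=1$;
\item $\sM^+_{k,i}$ is true if and only if cell $(k,i)$ holds $+1$, and $\sM^-_{k,i}$ is true if and only if it holds $-1$.
\end{itemize}
The control circuit then assigns a truth value to each gate.

\begin{lemma}\label{lem:evaluate}
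In this situation, assume that cell $(k,i)$ is blank whenever $\sG_{k,i}$ is true. Then the following holds at $x$.
\begin{enumerate}[label=(\roman*)]
\item We have $q\approx\La^{11}$ on $\sQ$. The bundles $\sA,\sB,\sC$ and all false gates are inactive.
\item We have $q\in[\frac12,2]$ on $\sP$, on $\sZ$, on all true gates, and on the bundles $\sM^\pm$ and $\sN$ of blank cells.
\item If $\sO$ is false, then $f\approx-Y_1\La^{-2}$. If $\sO$ is true, then $f\approx Y_1\La^3$.
\item We have $\sum_um_u|q_u|\lesssim\La^{11}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bundle $\sP$ has no predecessors, so $q\in[\frac12,2]$ on it by (O1). By (O2) we have $q\approx\La^{8+3}$ on $\sQ$. By (O3) all weights into $\sA,\sB,\sC$ are negative. The bundle $\sP$ contributes $\approx-\La^4$ to $p$ on $\sA$, and $\sQ$ contributes $\approx-\La^{10}$ to $p$ on $\sB$ and $\sC$. These three bundles are therefore inactive.

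In a blank cell, $\sQ$ contributes $\lesssim\La^{11-15}$ to $p$ on $\sM^\pm$. Hence $q\in[\frac12,2]$ on $\sM^\pm$, and then also on $\sN$. In a cell that holds $\upsilon$ we have $p\approx\upsilon\La^3$ on $\sM^+$ and $p\approx-\upsilon\La^2$ on $\sM^-$. In every cell $q\le2$ on $\sN$, since its incoming weights are negative. Together with (O2) and (O4), this shows that $q\le2$ on each false port. It also shows that each true port has mass $\approx1$ and satisfies $q\approx\La^2$ or $q\approx\La^3$.

We treat the gates in circuit order. All weights into a gate are $\approx-\La^{-1}$, and all its predecessors have $q\ge0$. A false NOR gate has a wire from a true port or a true gate. In both cases this wire contributes at most $-S^{-C}\La$ to $p$, so the gate is inactive. For a true gate all wires come from false ports and false gates, and they contribute $\lesssim\La^{-1}$. A true write gate has the additional predecessors $\sM^+$ and $\sN$. These belong to a blank cell and also contribute $\lesssim\La^{-1}$. By (O1) we get $q\in[\frac12,2]$ on each true gate.

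Since $\sA$ is inactive and the write gates contribute $\lesssim\La^{2-7}$, we have $q\in[\frac12,2]$ on $\sZ$. This proves (i) and (ii). Only $\sZ$ and $\sO$ can contribute to the output, so (O5) gives (iii). Adding up the bounds on $q$ gives (iv).
\end{proof}

\subsection{Storage of the examples}

For $1\le k\le T$ put $\xi_k=X_{k+4}\odot X_4$ and $\upsilon_k=Y_{k+4}Y_1$, and put $\xi_{k,0}=1$.

\begin{prop}\label{prop:record}
Let $0\le t\le T$. After step $t+4$ the parameter vector is operational. Cell $(k,i)$ holds $\upsilon_k$ if $k\le t$ and $\xi_{k,i}=1$, and it is blank otherwise.
\end{prop}

\begin{proof}
We use induction on $t$ and make sure that the constants do not grow with $t$. Let $C_1$ be a constant with which Proposition~\ref{prop:assembly} holds. We add two statements to the induction hypothesis. First, each parameter that occurs in (O1)--(O5) differs from its value after step four by at most $t\La^{-10}$. Second, the weights on $\sQ\to\sM^\pm$ in the cells claimed to be blank have since been changed only by errors. We have $t\La^{-10}\le\La^{-9}$, and the smallest scale in (O1)--(O5) is $\La^{-7}$. So these statements imply (O1)--(O5) and blankness with the fixed constant $C_1+1$.

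The case $t=0$ is Proposition~\ref{prop:assembly}. Assume the hypothesis for some $t<T$ and consider step $t+5$. Write $\upsilon=\upsilon_{t+1}$. The cells $(k,0)$ have been written exactly for $k\le t$. Hence $V_k$ is true only for $k=t+1$, and $\sO$ is false. By \eqref{eq:write}, the true write gates at $X_{t+5}$ are the gates $\sG_{t+1,i}$ with $\xi_{t+1,i}=1$. We call their cells \emph{selected}. These cells are blank, so Lemma~\ref{lem:evaluate} applies. It gives $f\lesssim\La^{-2}$ and thus $e\approx Y_{t+5}\La^{-11}$.

Follow a path without inactive neurons backwards from the output. Since $\sA,\sB,\sC,\sO$ are inactive, it first meets $\sZ$, and it can continue only into a true write gate. All wires into that gate come from false gates, which are inactive. So the path can continue only through $\sM^+$, or through $\sN$ and $\sM^-$, of a selected cell, and from there through $\sQ$ and $\sP$. By Lemma~\ref{lem:cut} all other neurons have $\pi=0$. In particular, the memory of the unselected cells receives no gradient.

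On $\sZ$ and in the selected cells, \eqref{eq:backward} gives in turn
\[
\begin{array}{c|c|c|c|c}
\text{bundle}&\sZ&\sG&\sM^+,\ \sN&\sM^-\\ \hline
\pi&\approx-\upsilon\La^{-13}&\approx-\upsilon\La^{-20}&\approx\upsilon\La^{-19}&\approx-\upsilon\La^{-20}
\end{array}
\]
Indeed, the first entry is $e\chi$. Passing from $\sZ$ to $\sG$ multiplies the push by $\approx\La^{-7}$. Passing from $\sG$ to $\sM^+$ or $\sN$ multiplies it by $\approx-\La^{2-1}$, and passing from $\sN$ to $\sM^-$ multiplies it by $\approx-\La^{-1}$. Since the selected cells are blank, we also get $\pi\lesssim\La^{-15-19}$ on $\sQ$ and $\pi\lesssim\La^{3-34}$ on $\sP$.

We have $q\approx\La^{11}$ on $\sQ$. So in each selected cell the step adds $\approx\upsilon\La^{-8}$ to the weights on $\sQ\to\sM^+$ and $\approx-\upsilon\La^{-9}$ to the weights on $\sQ\to\sM^-$. These terms dominate the previous values, and the selected cells now hold $\upsilon$. Every other edge into a neuron with nonzero push starts at a neuron with $q\le2$. The direct bundles also have $q\le2$. Hence every other parameter changes by $\lesssim\La^{-11}$, and therefore by at most $\La^{-10}$.

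The constants in this computation depend only on $C_1$. In particular, this is true of the constant with which a newly written cell holds its sign. That constant enters later steps only through the proof of Lemma~\ref{lem:evaluate}, where it affects the choice of $\kappa$ and item (iv), but not the constants in items (i)--(iii). This closes the induction.
\end{proof}

\subsection{Proofs of the main results}\label{sub:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:emulation}]
Take the architecture of Section~\ref{sec:assembly}, with designated neurons $\sR_1,\dots,\sR_r$. It can be written down in time polynomial in $\La$. By Lemma~\ref{lem:good} it suffices to prove \eqref{eq:emulation} for a good $\theta_0$.

Consider the reduced network after step $T+4$. By Proposition~\ref{prop:record} all $U_{k,0}$ are true, so all write gates are false and Lemma~\ref{lem:evaluate} applies at every $x$. Writing truth values as signs, we have
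\[
 (U_{k,i})_{i=1}^d=\xi_k,\qquad \sM^+_{k,0}=\upsilon_k,\qquad (\sR_j)_{j=1}^r=\rho,\qquad (\sI_i)_{i=1}^d=x\odot X_4 .
\]
By \eqref{eq:pred}, the gate $\sO$ is true if and only if $\cA((\xi_k,\upsilon_k)_{k=1}^T,\rho,x\odot X_4)=1$. Item~(iii) of Lemma~\ref{lem:evaluate} now gives \eqref{eq:emulation} for the reduced network.

It remains to pass to the full network. At times $0,\dots,3$, Proposition~\ref{prop:assembly} gives $\sum_um_u|q_u|\lesssim\La^{17}$ for all $x$. At time $t+4$ with $0\le t\le T$, a true write gate can lie only in row $t+1$, which is blank. So Lemma~\ref{lem:evaluate} applies at every $x$ and gives the same bound. Proposition~\ref{prop:delete} with $\eta=\La^{-40}$ and $n=T+4$ shows that the two networks compute the same function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
(i) Let $\cA$ be a learner of polynomial size that $(\varepsilon,\delta/2)$-learns $\cC_d^\pm$. Apply Theorem~\ref{thm:emulation} with failure probability $\delta/2$ and $\sigma=\La^{-100}$. Let $g\in\cC_d$ and condition on the first four examples. The points $X_t\odot X_4$, $t\ge5$, are then independent, and their common law $\mu'$ is the image of $\mu$ under $x\mapsto x\odot X_4$. Their labels $Y_tY_1$ are given by the function $g'(x)=Y_1g(x\odot X_4)$, which lies in $\cC_d^\pm$. The vector $\rho$ is uniform and independent of the examples. So with probability at least $1-\delta/2$ the hypothesis of $\cA$ differs from $g'$ on a set of $\mu'$-measure at most $\varepsilon$. If \eqref{eq:emulation} also holds, then the sign of the network differs from $g$ on a set of $\mu$-measure at most $\varepsilon$.

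(ii) Fix $a\in\{\pm1\}^d$ and $\tau\in\{\pm1\}$. Let $\Phi$ multiply the weights leaving input $i$ by $a_i$ and the output weights by $\tau$. Then $\cN_{\Phi\theta}(x\odot a)=\tau\cN_\theta(x)$, and every neuron has the same value in these two evaluations. By \eqref{eq:backward} and \eqref{eq:update}, $\Phi$ maps the trajectory started at $\theta_0$ with examples $(X_t,Y_t)$ to the trajectory started at $\Phi\theta_0$ with examples $(X_t\odot a,\tau Y_t)$. The vectors $\theta_0$ and $\Phi\theta_0$ have the same law. Hence the error for the target $\tau g(\,\cdot\odot a)$ under the image of $\mu$ has the same law as the error for $g$ under $\mu$. Since $\mu$ is arbitrary, the claim follows.

(iii) Put $T=d+1+\lceil\log_2(2/\delta)\rceil$. Let $\cA$ use Gaussian elimination over $\mathbb F_2$ to find a function $\pm\prod_{i\in J'}x_i$ that agrees with its sample, and let it evaluate this function at the test point. If there is no such function, let it output $1$. Given the first four examples, the sample in \eqref{eq:emulation} consists of $T$ independent uniform points labeled by a function of this form. There are fewer than $2^{d+1}$ other such functions, and each agrees with the sample with probability at most $2^{-T}$. So $\cA$ finds the right one with probability at least $1-\delta/2$. Theorem~\ref{thm:emulation} with failure probability $\delta/2$ and $\sigma=\La^{-100}$ gives the claim after $T+4$ steps.
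\end{proof}

\end{document}
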